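# SQuaRe: Squared-degree Resampling of locally private networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under edge local differential privacy, the optimal rate for estimating membership profiles in the degree-corrected mixed membership model is, up to logarithms, the non-private rate with each degree parameter $\theta_i$ replaced by $\varepsilon\theta_i^2$. We show that this substitution can be performed on the data. Our polynomial-time algorithm, SQuaRe, turns the edge-flipped network into a simple graph. Up to vanishing total variation error, this graph is a sample from the model with the true memberships, the true connectivity matrix, and degree parameters of order $\varepsilon\theta_i^2$, except that very weak nodes are dropped. Guarantees for non-private estimators, tests and confidence sets therefore carry over to it. We also prove that no entrywise private mechanism can produce such a sample with larger degrees, up to a constant factor, and that almost all nodes below a logarithmic threshold must be dropped.

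## 1 Introduction

In the degree-corrected mixed membership model $\mathrm{DCMM}(\theta,\Pi,B)$ of Jin, Ke and Luo [2], node $i\in[n]$ has a degree parameter $\theta_i$ and a probability vector $\pi_i\in\mathbb R^K$, the $i$-th row of $\Pi$. The edges of the network $A$ are independent, with

$$\mathbb P(A_{ij}=1)=\Omega_{ij}:=\theta_i\theta_j\,\pi_i^\top B\pi_j .$$

Chakraborty, Chatterjee and Nandy [1] studied this model under $\varepsilon$-edge local differential privacy (LDP). Their mechanism flips each pair with probability $p=(1+e^\varepsilon)^{-1}$. It releases a graph $Y$ with independent edges and

$$\mathbb P(Y_{ij}=1)=p+t\,\Omega_{ij},\qquad t=\tanh(\varepsilon/2).$$

Let $\beta$ be the smallest singular value of $B$, and put $\bar\theta=\|\theta\|_1/n$ and $\tilde\theta=\|\theta\|_2/\sqrt n$. Up to logarithms, the errors at node $i$ of their estimator PriME and of the optimal non-private estimator of Ke and Wang [3] are, respectively,

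$$\frac1{\beta t\sqrt n\,\tilde\theta\,(\tilde\theta\wedge\theta_i)}\qquad\text{and}\qquad\frac1{\beta\sqrt{n\,\bar\theta\,(\bar\theta\wedge\theta_i)}} .$$

The second expression becomes the first when every $\theta_i$ is replaced by $t\theta_i^2$. This suggests a question.

> *Without knowing the parameters, can one transform $Y$ into an actual sample from the non-private model, with the same $\Pi$ and $B$ and with degree parameters of order $t\theta_i^2$?*

The obvious attempts do not work. Processing each entry separately leaves every edge probability within a factor $e^\varepsilon$ of its value at $\Omega_{ij}=0$. Sampling from an estimate of $\Omega$ adds estimation noise to sampling noise, and at the desired density the two have the same order.

### 1.1 Related literature and our contributions

We answer the question affirmatively and determine the limits of such transformations.

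- Theorem 3.1 gives the transformation. It allows severe degree heterogeneity and $\beta\to0$, and it loses no logarithmic factor in the degrees.
- Theorem 2.1 shows that the resulting degrees are optimal, node by node.
- Theorem 2.2 identifies a logarithmic threshold. For homogeneous networks of average degree $d$ with $\beta\asymp1$, the threshold for faithful synthesis is $\varepsilon d\asymp\sqrt{n\log n}$.

Remark 3.1 of [1] leaves open whether the debiased release can be converted into an adjacency matrix that retains the signal. Theorem 3.1 does so and also restores the distribution.

Earlier work on flipped networks corrects one procedure at a time [1, 4, 5, 6]. The closest distributional statement we know is due to Vishwanath and Hehir [5]: a flipped generalized random dot-product graph is again such a graph. That graph is dense and has different latent positions. Liu, Bi and Li [7] release node-private networks that preserve the population distribution of the latent vectors, rather than each node's own vector. With a trusted curator, one can release graphs that preserve cuts up to additive error [8]. Total variation is the criterion in private sampling from i.i.d. data [9]. Here there is a single network with order $n$ unknown parameters, and we know of no earlier total variation guarantee in this setting.

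Several ingredients are borrowed. Localizing by sample splitting is standard in the comparison of experiments [10]. Bernoulli-to-Gaussian kernels and Gaussian cloning come from average-case reductions [11, 12]. Truncating an unbiased signed kernel, in particular for a Gaussian source, is the approach of Lou, Bresler and Pananjady [13]. We prove positivity of our kernel with the matching recursion of Heilmann and Lieb [14].

### 1.2 Paper organization

Section 2 formulates the problem and states the impossibility results. Section 3 presents and analyzes SQuaRe, and Section 4 discusses limitations. The appendices contain the remaining proofs.

### 1.3 Notation and assumptions

Fix $K$, $\varepsilon_0$ and $c_1\ge1$. Let $\|\cdot\|$ denote the Euclidean or spectral norm, and put $G=K\|\theta\|^{-2}\sum_i\theta_i^2\pi_i\pi_i^\top$. Throughout, $B$ is symmetric and nonsingular, $\Omega_{ij}\le1$, and

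$$0<\varepsilon\le\varepsilon_0,\qquad 0<\theta_i\le c_1,\qquad c_1^{-1}\le B_{kl}\le c_1,\qquad \|G\|\vee\|G^{-1}\|\le c_1. \tag{1}$$

We need neither pure nodes nor an eigengap. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K,\varepsilon_0,c_1$. We assume that $n$ is large. A matrix with $K$ columns is *well conditioned* if its $K$ singular values lie in $[c,C]$. We write $\ell=\log n$, $H=t\Omega$, and

$$D_i=t^2\theta_i^2\|\theta\|^2,\qquad \mathrm{err}_n=\frac{\sqrt n}{\beta t\|\theta\|^2}.$$

Thus $D_i$ is the order of the degree of node $i$ under the parameters $(t\theta_j^2)_j$, and $\mathrm{err}_n$ is the baseline rate of [1] for fixed $K$.

## 2 Balancing Privacy and Faithful Synthesis

### 2.1 Local differential privacy and problem statement

As in [1], an $\varepsilon$-edge LDP mechanism applies an independent randomizer to each pair. The output laws $P_0,P_1$ of each randomizer satisfy $e^{-\varepsilon}P_0\le P_1\le e^\varepsilon P_0$.

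Every such mechanism is a post-processing of $Y$ [15]: given the flipped bit $y$, sample from $(e^\varepsilon P_y-P_{1-y})/(e^\varepsilon-1)$. It therefore suffices to consider functions of $Y$, all of which inherit its privacy guarantee.

**Definition 2.1.** A *release* is a randomized map from $Y$ to a pair $(s,A')$, where $s\in[0,1]^n$ and $A'$ is a simple graph on $[n]$. Given $s$, let $A^\circ\sim\mathrm{DCMM}\big((s_i\theta_i)_i,\Pi,B\big)$. The *defect* $\Delta(\theta,\Pi,B)$ of the release is the total variation distance between the laws of $(s,A')$ and $(s,A^\circ)$.

The ideal graph $A^\circ$ is a clean network in which each edge has been retained with the published probability $s_is_j$. The expected degree of node $i$ in it is

$$d_i(s)=s_i\sum_{j\ne i}s_j\Omega_{ij}.$$

The choice $s=0$ permits defect zero. The question is how large $s$ can be.

### 2.2 Limits on the synthetic degrees

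Fix any $(\theta,\Pi,B)$ satisfying (1) and any release, and set

$$\Delta^*=\sup\{\Delta(\theta',\Pi,B):\ \theta_i/2\le\theta_i'\le\theta_i\text{ for all }i\}.$$

The next two results apply even to a release that knows $\Pi$ and $B$, and knows each degree parameter within a factor of two.

**Theorem 2.1.** *For every node $i$ and every $M\ge1$,*

$$\mathbb P_\theta\big(d_i(s)\ge M(D_i\vee1)\big)\le2\Delta^*+CM^{-1/3}.$$

**Theorem 2.2.** *There is a constant $c_*>0$ with the following property. Suppose $\mathrm{err}_n\le1$, and let $\mathcal W=\{i:D_i\le c_*\log n\}$. Then for some $\theta'$ with $\theta/2\le\theta'\le\theta$,*

$$\mathbb P_{\theta'}\big(\text{at least }n^{4/5}\text{ nodes of }\mathcal W\text{ have a neighbour in }A'\big)\le\Delta^*+o(1).$$

*The $o(1)$ term is uniform over parameters and releases.*

Theorem 2.2 covers nodes with $D_i\to\infty$, about which $Y$ carries a diverging amount of information. The obstruction is positivity. The law of $Y$ remains meaningful when $\theta_i$ is replaced by $-\theta_i$. For nodes in $\mathcal W$, the behaviour of a faithful release extrapolates to that point, where it would need a negative expected number of edges. Appendix A makes this precise.

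## 3 SQuaRe: An Optimal Release

Put $\Lambda=t\|\theta\|^2$, $\lambda=\beta\Lambda=\sqrt n/\mathrm{err}_n$ and $u_i=\theta_i/\|\theta\|$. Let $F$ have rows $f_i=u_i\pi_i$, and let $\bar B=\Lambda B$. Then $F$ is well conditioned, and

$$H=F\bar BF^\top,\qquad H_{ij}\asymp\Lambda u_iu_j,\qquad D_i=\Lambda^2u_i^2,\qquad \sum_iu_i^2=1 .$$

The algorithm has two tuning constants, a large $\kappa$ and a small $\gamma$. In the analysis we assume

$$\mathrm{err}_n\sqrt{\log n}\le c_0 \tag{2}$$

for a small constant $c_0$, chosen last. If an operation is undefined and no other rule is given, the algorithm returns $s=0$ and the empty graph.

### 3.1 From the flipped network to Gaussian summaries

Let $Z_{ij}=Y_{ij}-p$ for $i\ne j$, and let $Z_{ii}=0$.

**Step 1 (probes).** Assign the nodes independently and uniformly to seven groups $V_a$, $a\in\mathbb Z_7$. Let $Z_{ab}$ be $Z$ with the entries outside $V_a\times V_b$ set to zero. Write $a\to b$ if $b\in\{a+1,a+2\}$.

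Let $Q_a\in\mathbb R^{n\times K}$ contain orthonormal eigenvectors for the $K$ eigenvalues of $Z_{aa}$ of largest modulus. Put $R_a=Z_{a,a+3}Q_{a+3}$. The *probe* $X_a$ is an orthonormal basis of the column space of $R_a$. For $j\in V_a$, let $x_j$ be its $j$-th row.

For $a\to b$, define the entries of $\widehat H$ on $V_a\times V_b$ by clipping to $[0,1]$ those of

$$R_a\big(Q_{b+3}^\top ZQ_{a+3}+n^{1/4}\Xi_{ab}\big)^{-1}R_b^\top . \tag{3}$$

The $K\times K$ matrices $\Xi_{ab}$ have independent entries, uniform on $[-1,1]$.

**Step 2 (summaries).** For $a\to b$, $i\in V_a$ and $j\in V_b$, draw $W_{ij}$ with density

$$\varphi(w)\big\{1+\tfrac12(Z_{ij}-\widehat H_{ij})\sin w\big\},$$

where $\varphi$ is the standard normal density. Set

$$\tilde\mu_{ib}=\sum_{j\in V_b}\big(\widehat H_{ij}+2\sqrt e\,W_{ij}\big)x_j+N(0,252e\,I_K).$$

The quantities of interest are

$$\mu_{ib}=\sum_{j\in V_b}H_{ij}x_j,\qquad \Gamma_{ab}=X_a^\top HX_b=\sum_{i\in V_a}x_i\mu_{ib}^\top . \tag{4}$$

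Let the vector $\xi$ list all their entries for $a\to b$, and put $\Gamma_{ba}=\Gamma_{ab}^\top$.

Make six copies of each $\tilde\mu_{ib}$ by adding $g_k-\bar g$, where $g_1,\dots,g_6$ are fresh independent $N(0,\sigma^2I_K)$ vectors with average $\bar g$, and $\sigma^2=6\cdot256e$. Divide the copies into three pairs. In each pair, one copy estimates the $\mu_{ib}$, and the other estimates the $\Gamma_{ab}$ through (4). This gives three estimates $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ of $\xi$.

**Lemma 3.1.** *The joint law of the groups, probes and estimates is within $C(\mathrm{err}_n+n^{-1/4})$, in total variation, of a law with the following properties.*

*(i) Every $J_a:=X_a^\top F$ is well conditioned.*

*(ii) Given the groups and probes, $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ are independent $N(\xi,\sigma^2I)$ vectors.*

### 3.2 From Gaussian summaries to edges

The main tool converts one Gaussian observation into many independent coins. Given real numbers $c_1',\dots,c_N'$, signs $\zeta\in\{\pm1\}^N$ and a set $S\subseteq[N]$, define

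$$\Psi_S(\zeta,g)=\mathbb E_{g'}\prod_{r\in S}\big(1+\zeta_rc'_r(g+\mathrm i g')\big),\qquad g'\sim N(0,1).$$

This number is real. It is computable in polynomial time by expanding a polynomial in $g'$. On input $g$, the *coin sampler* draws $\zeta_1,\dots,\zeta_N$ in turn, with conditional probabilities $\Psi_{[r]}/(2\Psi_{[r-1]})$. If these are not valid probabilities, it finishes with fair coins.

**Lemma 3.2.** *Let $L\ge1$, $N\le2L^2$, $|c_r'|\le1/(4L)$ and $|\vartheta|\le L/2$. If $g\sim N(\vartheta,1)$, the output of the coin sampler is within $Ce^{-L^2/32}$, in total variation, of independent signs with means $c_r'\vartheta$.*

**Step 3 (weights).** Let $\widehat\Lambda$ and $\widehat\lambda$ be the largest and smallest singular values of $\Gamma^{(1)}_{01}$. For $i\in V_a$, put $\widehat u_i=\|\mu^{(1)}_{i,a+1}\|/\widehat\Lambda$. *Keep* node $i$ if $\widehat\lambda\widehat u_i\ge\kappa\sqrt\ell$. Set

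$$s_i=1\wedge\big\{(\gamma t\widehat\Lambda)^{1/2}\widehat u_i\big\}$$

for kept nodes, and $s_i=0$ otherwise. With $w_{ij}=s_is_j/t$, the target edge probability is $w_{ij}H_{ij}$.

**Step 4 (linearization).** Take kept nodes $i<j$, with $i\in V_a$ and $j\in V_b$. By a fixed rule, choose $a\to a'$ and $b\to b'$ with $a'-b'\in\{\pm1,\pm2\}$. This is possible because $a'-b'$ ranges over three consecutive residues modulo $7$.

Abbreviate $\mu=\mu_{ia'}$, $\mu'=\mu_{jb'}$ and $\Gamma=\Gamma_{b'a'}$. Then

$$\mu=J_{a'}\bar Bf_i,\qquad\mu'=J_{b'}\bar Bf_j,\qquad\Gamma=J_{b'}\bar BJ_{a'}^\top,\qquad H_{ij}=\mu^\top\Gamma^{-1}\mu'. \tag{5}$$

Let $\widehat\mu,\widehat\mu',\widehat\Gamma$ be the corresponding parts of $\xi^{(2)}$. Put $\alpha=\widehat\Gamma^{-\top}\widehat\mu$ and $\alpha'=\widehat\Gamma^{-1}\widehat\mu'$, and define the linear form

$$h_{ij}(\xi)=\mu^\top\alpha'+\alpha^\top\mu'-\alpha^\top\Gamma\alpha' .$$

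It involves $m=2K+K^2$ coordinates of $\xi$. Set $v_{ij}=\sigma\nabla h_{ij}/h_{ij}(\xi^{(2)})$.

**Step 5 (edges).**

1. Independently declare each pair of kept nodes a *candidate* with probability $2w_{ij}h_{ij}(\xi^{(2)})$.
2. Assign each candidate to one of its $m$ coordinates, uniformly at random.
3. For each coordinate $k$, run the coin sampler on $g_k=(\xi^{(3)}_k-\xi^{(2)}_k)/\sigma$. Use one coin, with coefficient $m(v_{ij})_k$, for each candidate assigned to $k$.
4. Output $s$ and the graph $A'$ formed by the candidates whose sign is $+1$.

### 3.3 Analysis of the defect of SQuaRe

**Theorem 3.1.** *There are constants $\kappa,\gamma,c_0,c,C$ such that, under (1) and (2), SQuaRe satisfies*

$$\Delta(\theta,\Pi,B)\le\eta_n:=C\big(\mathrm{err}_n+n^{-1/4}\big).$$

*With probability at least $1-\eta_n$, every node has $s_i\le Ct\theta_i$, and every node with $\beta^2D_i\ge C\log n$ has*

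$$s_i\theta_i\asymp t\theta_i^2\qquad\text{and}\qquad d_i(s)\asymp D_i .$$

*The release is $\varepsilon$-edge LDP for every input network and runs in polynomial time in real arithmetic.*

Condition (2) implies $\eta_n\to0$. It is weaker than the condition $\mathrm{err}_n\log n\to0$ used for PriME.

**Remark 3.1 (transfer).** For any $[0,1]$-valued function $\phi$, possibly depending on the parameters,

$$|\mathbb E\phi(s,A')-\mathbb E\phi(s,A^\circ)|\le\eta_n.$$

Suppose a non-private procedure is valid at the parameters $((s_i\theta_i)_i,\Pi,B)$. When it is run unchanged on $A'$, its level, power, coverage or $[0,1]$-valued risk changes by at most $\eta_n$.

**Remark 3.2 (optimality).** Conditions (1) and (2) hold throughout the box defining $\Delta^*$ once $c_1$ and $c_0$ are multiplied by four. The upper and lower bounds are therefore comparable.

In particular, let $\beta\asymp1$ and $\theta_i\asymp\tilde\theta$ for all $i$, and write $d=n\tilde\theta^2$.

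- If $\varepsilon d\ge C\sqrt{n\log n}$, the largest synthetic degree attainable with vanishing defect has order $\varepsilon^2d^2/n$.
- If $C\sqrt n\le\varepsilon d\le c\sqrt{n\log n}$, any release with $\Delta^*\to0$ leaves all but $n^{4/5}$ nodes isolated, with probability tending to one at some parameter in the box.

#### 3.3.1 Proof of Theorem 3.1

Privacy holds because the algorithm reads only $Y$, and the running time is clear from the five steps.

We work under the law of Lemma 3.1 and condition on the groups and probes. This change of law moves each of $(s,A')$ and $(s,A^\circ)$ by $O(\mathrm{err}_n+n^{-1/4})$.

Call $\xi^{(k)}$ *typical* if $\|\xi^{(k)}-\xi\|_\infty\le3\sigma\sqrt\ell$. This fails with probability $O(1/n)$. In the next lemma and the rest of this proof, unnamed constants do not depend on $\kappa,\gamma,c_0$, provided $\kappa$ is large enough and $\gamma,c_0$ are small enough.

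**Lemma 3.3.** *Fix a typical $\xi^{(1)}$.*

*(i) Every node with $\lambda u_i\ge C\kappa\sqrt\ell$ is kept. Kept nodes satisfy $\lambda u_i\ge c\kappa\sqrt\ell$, $s_i\asymp\sqrt\gamma\,t\theta_i$ and $w_{ij}\asymp\gamma H_{ij}$.*

*(ii) If $\xi^{(2)}$ is typical, then for each kept pair, $\|\alpha\|\le Cu_i$ and $\|\alpha'\|\le Cu_j$. Moreover, $h_{ij}(\xi)$ and $h_{ij}(\xi^{(2)})$ lie in $[H_{ij}/2,2H_{ij}]$.*

*(iii) Draw $\xi^{(2)}$ conditioned to be typical, and then join kept pairs independently with probabilities $w_{ij}h_{ij}(\xi)$. The marginal law of this graph is within $C\,\mathrm{err}_n$ of $\mathrm{DCMM}((s_i\theta_i)_i,\Pi,B)$.*

Fix typical $\xi^{(1)}$ and $\xi^{(2)}$, and put $\vartheta=(\xi-\xi^{(2)})/\sigma$. The inputs $g_k$ are independent $N(\vartheta_k,1)$ variables, and $|\vartheta_k|\le3\sqrt\ell$.

We apply Lemma 3.2 with $L=c\Lambda u_i$ at the coordinates belonging to a kept node $i$, and with $L=c\Lambda$ at the coordinates of the $\Gamma_{ab}$. Its hypotheses are checked as follows.

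- By (ii), the coefficients at these coordinates are $O(1/(\Lambda u_i))$ and $O(1/\Lambda)$, respectively. They are at most $1/(4L)$ when $c$ is small.
- By (i) and $\lambda\le C\Lambda$, we have $L\ge c'\kappa\sqrt\ell$. For large $\kappa$ this gives $L\ge10\sqrt\ell$, so $|\vartheta_k|\le L/2$.
- The expected number of candidates containing $i$ is at most $C\gamma\sum_jH_{ij}^2\le C\gamma\Lambda^2u_i^2$. Their expected total number is at most $C\gamma\Lambda^2$. For small $\gamma$, the relevant count has mean at most $L^2$. By Chernoff's bound it exceeds $2L^2$ with probability at most $e^{-L^2/3}$.

There are $O(n)$ coordinates. At a total variation cost of $O(1/n)$, we may thus replace all the samplers by independent signs with the stated means. The edges then become independent, with probabilities

$$2w_{ij}h_{ij}(\xi^{(2)})\cdot\tfrac12\big(1+\langle v_{ij},\vartheta\rangle\big)=w_{ij}h_{ij}(\xi).$$

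Part (iii) now bounds the defect.

Since $\beta^2D_i=\lambda^2u_i^2$, part (i) gives the claims about $s_i$. The dropped nodes satisfy

$$\sum_{j\text{ dropped}}u_j^2\le C\kappa^2n\ell/\lambda^2\le C\kappa^2c_0^2\le\tfrac14$$

for small $c_0$. Also $\max_iu_i=o(1)$, because (2) gives $\|\theta\|^2\ge c\sqrt n$. Hence $d_i(s)\asymp\gamma D_i$ for every kept node. ∎

## 4 Discussion

An edge-flipped mixed membership network can be converted into a clean network with squared degree parameters, and no denser clean network can be obtained from it, up to constants.

The results have several limits. The constants are not sharp, and we have not tested the algorithm numerically. The thresholds for keeping a node in Theorems 2.2 and 3.1 match only when $\beta\asymp1$. The impossibility results concern the entrywise, non-interactive mechanisms of [1]. The guarantee concerns the marginal law of the release and does not make $A'$ independent of $A$. Finally, we have not addressed the reverse simulation, from the clean network to the flipped one.

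## Appendix A. Proofs of Theorems 2.1 and 2.2

The entries of $Y$ have means in $[p,1-p]$, where $p\ge c$. We also use $\sum_jH_{ij}^2\le CD_i$.

### A.1 Proof of Theorem 2.1

Let $h=\frac12M^{-1/3}(D_i\vee1)^{-1/2}$, and obtain $\theta'$ from $\theta$ by multiplying $\theta_i$ by $1-h$. The Kullback–Leibler divergence between the two laws of $Y$ is at most $Ch^2D_i$. By Pinsker's inequality, their total variation distance is at most $CM^{-1/3}$.

Always compute $d_i(s)$ at $\theta$. Let $\mathcal A$ be the event that $d_i(s)\ge M(D_i\vee1)$ and that node $i$ has degree at least $(1-h/2)d_i(s)$ in the released graph.

Given $s$, the degree of $i$ in $A^\circ$ has mean $d_i(s)$ under $\theta$ and mean $(1-h)d_i(s)$ under $\theta'$. In both cases its variance is at most $d_i(s)$. Chebyshev's inequality gives

$$\mathbb P_\theta(\mathcal A)\ge\mathbb P_\theta\big(d_i(s)\ge M(D_i\vee1)\big)-\Delta^*-16M^{-1/3},\qquad\mathbb P_{\theta'}(\mathcal A)\le\Delta^*+16M^{-1/3}.$$

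The two probabilities of $\mathcal A$ differ by at most $CM^{-1/3}$, which proves the theorem. ∎

### A.2 Proof of Theorem 2.2

**Construction of a prior.** Let $k=\lfloor\ell/400\rfloor$ and $\theta_i'=z_i\theta_i$. Take $z_i=1$ outside $\mathcal W$. On $\mathcal W$, let the $z_i$ be independent and uniform on $\{\frac12+\frac r{2k}:0\le r\le k\}$.

Lagrange interpolation gives a function $\psi$ on this grid such that

$$\mathbb E[\psi(z)P(z)]=P(-1)\quad\text{for every polynomial $P$ of degree at most $k$.} \tag{6}$$

At $-1$, the $r$-th Lagrange polynomial has modulus at most $(4k)^k/(r!(k-r)!)\le(8e)^k$. Thus $|\psi|\le(k+1)(8e)^k\le n^{0.01}$.

Independently of everything else, form $I\subseteq\mathcal W$ by including each node with probability $n^{-2/3}$. For $i\in I$, let $N_i$ be the number of its neighbours outside $I$ in the released graph. Put

$$\bar d_i=s_i\sum_{j\notin I}s_jz_j\Omega_{ij},\qquad y_i=\frac{N_i}{1\vee\bar d_i},\qquad e_i=1\wedge\bar d_i,$$

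where $\Omega$, like $H$ below, is computed at $\theta$. Define

$$T=\sum_{i\in I}\psi(z_i)(y_i-z_ie_i),\qquad S=\sum_{i\in I}(y_i+e_i),$$

$$\mathcal B=\{\max_iy_i>\ell\}\cup\{S\ge n^{0.1},\ T>n^{-0.02}S/4\}.$$

**The statistic under the ideal law.** Replace $A'$ by $A^\circ$ and condition on $(z,I,s)$. The $N_i$ are then independent sums of independent Bernoulli variables, with means $z_i\bar d_i$. Chernoff's bound gives $\mathbb P(y_i>\ell)\le(e/\ell)^\ell$.

The statistic $T$ has mean zero and variance at most $n^{0.02}U$, where $U=\sum_ie_i\le S$. By Chebyshev's inequality, the second event in $\mathcal B$ has probability at most

$$16n^{0.06}U/(U\vee n^{0.1})^2=o(1).$$

For the actual release it follows that

$$\mathbb P(\mathcal B)\le\Delta^*+o(1). \tag{7}$$

**The statistic under the posterior.** For $i,j\in\mathcal W$, we have $H_{ij}^2\le CD_iD_j/(t^2\|\theta\|^4)\le C\ell^2/n$. Replace the entries of $Y$ inside $I\times I$ by independent Bernoulli($p$) variables. The expected divergence this causes is $O(n^{-1/3}\ell^2)$, so all probabilities change by $o(1)$.

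After this replacement, condition on $Y$, $I$, $(z_j)_{j\notin I}$ and the release. The $y_i$ and $e_i$ are then fixed. The $z_i$, $i\in I$, are independent, with posterior weights proportional to

$$L_i(z)=\prod_{j\notin I}(1+zb_{ij}),\qquad b_{ij}=z_jH_{ij}\frac{Y_{ij}-p}{p(1-p)}.$$

Always $\sum_jb_{ij}^2\le Cc_*\ell$ and $\max_j|b_{ij}|\le C\sqrt\ell/\|\theta\|=o(1)$. The sum $\sum_jb_{ij}$ has mean $O(D_i)$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|\sum_jb_{ij}|\le C\sqrt{c_*}\,\ell$ for all $i\in I$. Work on this event.

Let $R=e^{400}$. We use $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$ for complex $w$, and $1+w\ge e^{w-w^2}$ for real $|w|\le\frac12$. For small enough $c_*$, these give

$$|L_i(z)|\le n^{0.01}\quad(z\in\mathbb C,\ |z|\le R),\qquad L_i(z)\ge n^{-0.01}\quad(-1\le z\le1).$$

By Cauchy's estimates, $L_i(z)$ and $zL_i(z)$ differ on $[-1,1]$ from their Taylor polynomials of degree $k$ by $O(n^{0.01}R^{-k})=O(n^{-0.99})$. By (6), the prior means of $\psi(z)L_i(z)$ and of $-z\psi(z)L_i(z)$ therefore both equal $L_i(-1)+O(n^{-0.98})$.

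Consequently, $\psi(z_i)$ and $-z_i\psi(z_i)$ both have posterior mean at least $n^{-0.02}/2$. Since $y_i,e_i\ge0$, the posterior mean of $T$ is at least $n^{-0.02}S/2$. If $\max_iy_i\le\ell$, its posterior variance is at most $n^{0.02}(\ell+1)S$. Chebyshev's inequality yields

$$\mathbb P(S\ge n^{0.1},\ \mathcal B^c)\le16(\ell+1)n^{-0.04}+o(1).$$

Together with (7), this gives $\mathbb P(S\ge n^{0.1})\le\Delta^*+o(1)$.

**Counting non-isolated nodes.** Suppose $q\ge n^{4/5}$ nodes of $\mathcal W$ have a neighbour in $A'$, and fix one neighbour for each. The set $I$ is independent of $A'$.

With probability $1-o(1)$, at least $qn^{-2/3}/2$ of these nodes lie in $I$. The expected number that lie in $I$ together with their chosen neighbour is at most $qn^{-4/3}$. By Markov's inequality, that number is at most $qn^{-2/3}/4$ with probability $1-o(1)$.

Each remaining node has $N_i\ge1$, and hence $y_i+e_i\ge1$. So $S\ge n^{2/15}/4\ge n^{0.1}$. The bound of the theorem therefore holds on average over $z$, and so for some $z$. ∎

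## Appendix B. Analysis of SQuaRe

### B.1 Proof of Lemma 3.1

We first prove a normal approximation accurate enough to be summed over $n$ nodes.

**Lemma B.1.** *Let $\sum_jx_jx_j^\top=I_K$, and let the $W_j$ be independent with densities $\varphi(w)(1+m_j\sin w)$, where $|m_j|\le1$. Put $S=\frac18\sum_jW_jx_j+N(0,\frac{63}{64}I_K)$. Then $\mathbb ES=\frac1{8\sqrt e}\sum_jm_jx_j$, and*

$$\chi^2\big(S\,\|\,N(\mathbb ES,I_K)\big)\le C\Big(\sum_j\big(m_j^2\|x_j\|^2+|m_j|\|x_j\|^3\big)\Big)^2 .$$

*Proof.* Put $a_j=m_j/\sqrt e$. For complex $w$ we have $\mathbb Ee^{wW_j-w^2/2}=1+a_j\sin w$, which gives the mean. For $z\in\mathbb C^K$ and $w_j=z^\top x_j/8$,

$$\Phi(z):=\mathbb E\,e^{z^\top(S-\mathbb ES)-z^\top z/2}=\prod_j\phi_j,\qquad\phi_j=e^{-a_jw_j}(1+a_j\sin w_j).$$

For a multi-index $\mathbf k$, the coefficient of $z^{\mathbf k}$ in $\Phi$ is $\mathbb E\,\mathrm{He}_{\mathbf k}(S-\mathbb ES)/\mathbf k!$, where $\mathrm{He}_{\mathbf k}$ is the Hermite polynomial. Under the density $\pi^{-K}e^{-\|z\|^2}$, the monomials are orthogonal with squared norms $\mathbf k!$. The likelihood ratio grows at most exponentially, so it is square integrable, and Parseval's identity gives

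$$\chi^2=\pi^{-K}\int_{\mathbb C^K}|\Phi(z)-1|^2e^{-\|z\|^2}dz .$$

The bounds $|e^{-y}(1+y)-1|\le|y|^2e^{|y|}$ and $|\sin w-w|\le|w|^3e^{|w|}$ imply

$$|\phi_j-1|\le\big(a_j^2|w_j|^2+|a_j||w_j|^3\big)e^{2|w_j|},\qquad|\phi_j|\le e^{15|w_j|^2}.$$

Now telescope the product and use $\sum_j|w_j|^2=\|z\|^2/64$. This gives

$$|\Phi(z)-1|\le(1+\|z\|)^3e^{\|z\|/4+\|z\|^2/4}\sum_j\big(m_j^2\|x_j\|^2+|m_j|\|x_j\|^3\big).$$

Integrating the square proves the claim. ∎

Put $\rho=c_1/\|\theta\|$. From the definitions and (2),

$$u_i\vee n^{-1/2}\le\rho,\qquad n\rho^4\le C\,\mathrm{err}_n^2,\qquad\sqrt\ell/\lambda\le c_0/\sqrt n. \tag{8}$$

**The probes.** Let $F_a$ be $F$ with the rows outside $V_a$ set to zero. The matrix $F_a^\top F_a$ has mean $G/(7K)$, and its entries have variance at most $\sum_iu_i^4\le\rho^2$. So every $F_a$ is well conditioned with probability $1-O(\rho^2)$.

By the standard spectral norm bound for matrices with independent bounded entries, $\|Z_{aa}-H_{aa}\|\le C\sqrt n$ with probability $1-O(1/n)$. Since $H_{aa}=F_a\bar BF_a^\top$ has rank $K$, Weyl's inequality gives

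$$\|(I-Q_aQ_a^\top)H_{aa}\|\le2\|Z_{aa}-H_{aa}\|.$$

Hence $\|(I-Q_aQ_a^\top)F_a\|\le C\,\mathrm{err}_n$, and $M_a:=Q_a^\top F$ is well conditioned.

Write $R_a=F_a\bar BM_{a+3}^\top+N_a$. For $i\in V_a$, let $\nu_i$ be the norm of row $i$ of $N_a$. The block $(a,a+3)$ is independent of the diagonal blocks, given the groups. By Hoeffding's inequality, $\mathbb E\nu_i^4\le C$, and $\max_i\nu_i\le C\sqrt\ell$ with probability $1-O(1/n)$. We work on these events.

The rows $\tilde f_i$ of $\widetilde F_a=R_a(\bar BM_{a+3}^\top)^{-1}$ satisfy

$$\|\bar B(\tilde f_i-f_i)\|\le C\nu_i,\qquad\|\tilde f_i-f_i\|\le C\nu_i/\lambda\le Cc_0/\sqrt n. \tag{9}$$

Thus $\|\widetilde F_a-F_a\|\le Cc_0$, and $\widetilde F_a$ is well conditioned. Its column space is spanned by $X_a$. It follows that $J_a=X_a^\top\widetilde F_a+O(c_0)$ is well conditioned, which is (i). It also follows that

$$\|x_i\|\le C\bar u_i,\qquad\text{where }\ \bar u_i=u_i+n^{-1/2}\le2\rho\ \text{ and }\ \sum_i\bar u_i^2\le4 .$$

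**The centering.** In (3), replace $Q_{b+3}^\top ZQ_{a+3}$ by $Q_{b+3}^\top HQ_{a+3}$. The entries of their difference have mean zero and variance at most one. Shifting a uniform variable on $[-n^{1/4},n^{1/4}]$ by $y$ changes its law by at most $|y|n^{-1/4}$. The replacement therefore changes the joint law of $Y$, the groups, the probes and $\widehat H$ by $O(n^{-1/4})$.

After the replacement, the probes and $\widehat H$ are independent of all blocks $a\to b$, given the groups. The matrix inverted in (3) is now $M_{b+3}(\bar B+E)M_{a+3}^\top$, with $\|E\|\le Cn^{1/4}\le\lambda/2$. Before clipping,

$$\widehat H_{ij}=\tilde f_i^\top\big\{\bar B-E(I+\bar B^{-1}E)^{-1}\big\}\tilde f_j .$$

By (8) and (9),

$$|\widehat H_{ij}-H_{ij}|\le C\rho(\nu_i+\nu_j)+C\rho^2n^{1/4}\le C\rho(1+\nu_i+\nu_j).$$

Clipping preserves this bound.

**Normality.** Condition on the groups, the probes and $\widehat H$. The $2n$ vectors $\tilde\mu_{ib}$ use disjoint sets of pairs, so they are independent. Each equals $\sum_j\widehat H_{ij}x_j+16\sqrt e\,S$, where $S$ is as in Lemma B.1 with $m_j=(H_{ij}-\widehat H_{ij})/2$. Hence

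$$\mathrm{KL}\big(\tilde\mu_{ib}\,\|\,N(\mu_{ib},256e\,I_K)\big)\le C\rho^4\Big(\sum_j\bar u_j^2(1+\nu_i+\nu_j)^2\Big)^2 .$$

By the Cauchy–Schwarz inequality, the right side has expectation $O(\rho^4)$. The expected total divergence is therefore $O(n\rho^4)=O(\mathrm{err}_n^2)$. By Pinsker's inequality, we may take all the $\tilde\mu_{ib}$ to be exactly Gaussian at a cost of $O(\mathrm{err}_n)$.

The six copies are then jointly Gaussian and uncorrelated, each with covariance $\sigma^2I_K$. Since $X_a$ has orthonormal columns, the estimates of $\Gamma_{ab}$ obtained from (4) also have independent $N(0,\sigma^2)$ errors. This proves (ii). ∎

### B.2 Proof of Lemma 3.2

Put $a_r=\zeta_rc_r'$. For $r\in S$, Gaussian integration by parts in $g'$ gives

$$\Psi_S=(1+a_rg)\Psi_{S\setminus\{r\}}-a_r\sum_{q\in S\setminus\{r\}}a_q\Psi_{S\setminus\{r,q\}} .$$

Suppose $|g|\le L$. We claim that every ratio $\Psi_S/\Psi_{S\setminus\{r\}}$ lies in $[\frac12,\frac32]$. Indeed, by induction on $|S|$,

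$$\Big|\frac{\Psi_S}{\Psi_{S\setminus\{r\}}}-1\Big|\le\frac14+\frac{2N}{16L^2}\le\frac12 .$$

Thus all $\Psi_S$ are positive. Averaging $\Psi_{[r]}$ over $\zeta_r$ gives $\Psi_{[r-1]}$. So for $|g|\le L$, the sampler outputs $\zeta$ with probability exactly $2^{-N}\Psi_{[N]}(\zeta,g)$.

By rotation invariance of $(g-\vartheta)+\mathrm ig'$, we have $\mathbb E(g+\mathrm ig')^k=\vartheta^k$ for every $k$. Consequently

$$\mathbb E\,2^{-N}\Psi_{[N]}(\zeta,g)=\prod_r\frac{1+\zeta_rc_r'\vartheta}2,$$

which is the target law. Only the event $|g|>L$ contributes to the error.

Since $\sum_rc_r'^2\le\frac18$, Jensen's inequality gives

$$\Big(2^{-N}\sum_\zeta|\Psi_{[N]}|\Big)^2\le\mathbb E_{g'}\prod_r\big(1+c_r'^2(g^2+g'^2)\big)\le2e^{g^2/8}.$$

On $|g|>L$ we have $|g-\vartheta|\ge|g|/2$, so the density of $g$ is at most $e^{-g^2/8}$. The total variation error is therefore at most

$$\int_{|g|>L}\big(1+2e^{g^2/16}\big)e^{-g^2/8}\,dg\le Ce^{-L^2/32}.\qquad∎$$

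### B.3 Proof of Lemma 3.3

**Part (i).** By (5), (8) and typicality, $\widehat\Lambda\asymp\Lambda$ and $\widehat\lambda\asymp\lambda$. The entries of $B$ have order one, so $\|\mu_{ib}\|\asymp\Lambda u_i$.

A kept node has $\|\mu^{(1)}_{i,a+1}\|\ge\kappa\sqrt\ell$, which dominates the noise for large $\kappa$. The same holds for any node with $\lambda u_i\ge C\kappa\sqrt\ell$. In both cases $\widehat u_i\asymp u_i$.

The claims follow because $(t\Lambda)^{1/2}u_i=t\theta_i$, and the truncation at $1$ in Step 3 is inactive for small $\gamma$.

**Part (ii).** Put $\delta=\widehat\mu-\mu$, $\delta'=\widehat\mu'-\mu'$ and $\mathcal E=\widehat\Gamma-\Gamma$. All three have norm $O(\sqrt\ell)$, and $\|\Gamma^{-1}\|\le C/\lambda$. By (5),

$$\alpha=J_{b'}^{-\top}f_i+\Gamma^{-\top}(\delta-\mathcal E^\top\alpha).$$

Hence $\|\alpha\|\le C(u_i+\sqrt\ell/\lambda)\le Cu_i$, and similarly $\|\alpha'\|\le Cu_j$.

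Expanding the product below gives the exact identity

$$H_{ij}-h_{ij}(\xi)=(\mu-\Gamma^\top\alpha)^\top\Gamma^{-1}(\mu'-\Gamma\alpha')=(\delta-\mathcal E^\top\alpha)^\top\Gamma^{-1}(\delta'-\mathcal E\alpha'). \tag{10}$$

It follows that each of $h_{ij}(\xi)$, $h_{ij}(\xi^{(2)})$ and $H_{ij}-\delta^\top\Gamma^{-1}\delta'$ differs from $H_{ij}$ by at most

$$C\big\{\ell/\lambda+\sqrt\ell\,(u_i+u_j)\big\}\le C\lambda u_iu_j/\kappa\le H_{ij}/2 .$$

**Part (iii).** Let $P_{ij}=w_{ij}H_{ij}$. For small $\gamma$, we have $P_{ij}\le\frac14$ and $w_{ij}^2/P_{ij}\le C$. By (10),

$$h_{ij}(\xi)=H_{ij}-\delta^\top\Gamma^{-1}\delta'+r_{ij},\qquad|r_{ij}|\le\frac{C\|\mathcal E\|}\lambda\big(\|\delta\|u_j+\|\delta'\|u_i+\|\mathcal E\|u_iu_j\big).$$

Thus $\mathbb E\sum_{i<j}r_{ij}^2\le Cn/\lambda^2=C\,\mathrm{err}_n^2$. Given $\xi^{(2)}$, deleting the terms $r_{ij}$ causes a Kullback–Leibler divergence of at most $C\sum r_{ij}^2$. Its cost in total variation is therefore $O(\mathrm{err}_n)$.

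The remaining term $\delta^\top\Gamma^{-1}\delta'$ is too large to delete in this way, but its signs are random. For $i\in V_a$, let $\delta_i\in\mathbb R^{2K}$ collect the errors of $\mu^{(2)}_{i,a+1}$ and $\mu^{(2)}_{i,a+2}$. Condition on every $\delta_i$ up to sign. Typicality is invariant under sign changes, so the signs $\epsilon_i$ are independent and uniform.

The edge probabilities are now $P_{ij}-\epsilon_i\epsilon_jb_{ij}$ for fixed numbers $b_{ij}$, and

$$q_{ij}:=\frac{b_{ij}^2}{P_{ij}(1-P_{ij})}\le\frac{C\|\delta_i\|^2\|\delta_j\|^2}{\lambda^2}.$$

Let $\epsilon'$ be an independent copy of $\epsilon$. The $\chi^2$-divergence of the mixture over $\epsilon$ from the target law satisfies

$$1+\chi^2=\mathbb E\prod_{i<j}\big(1+\epsilon_i\epsilon_i'\epsilon_j\epsilon_j'q_{ij}\big)=\sum_{\mathcal H}\prod_{ij\in\mathcal H}q_{ij},$$

where $\mathcal H$ runs over graphs on the kept nodes with all degrees even. Each such graph is an edge-disjoint union of cycles. Therefore

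$$1+\chi^2\le\prod_{\text{cycles }\mathcal C}\Big(1+\prod_{ij\in\mathcal C}q_{ij}\Big)\le\exp\Big(\sum_{k\ge3}\tau^k\Big),\qquad\tau=\frac C{\lambda^2}\sum_i\|\delta_i\|^4 .$$

Considering $\tau\le\frac12$ and $\tau>\frac12$ separately shows that the total variation distance is at most $2\tau$. Finally, $\mathbb E\tau\le Cn/\lambda^2=C\,\mathrm{err}_n^2$, which proves (iii). ∎
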